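\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Null Sets of the Terminal Reward in Mixed Control/Stopping Problems: A Dichotomy for Finite-Dimensional Families of L\'evy Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the value function of a mixed control/stopping problem under an $\mathcal E^f$-expectation is determined almost everywhere by the Lebesgue class of its Borel terminal reward $g$. The state is a controlled jump diffusion in $\R^d$ with bounded jumps and state-independent coefficients. Its L\'evy exponents $\psi_a$ are assumed to span a finite-dimensional space, as they do for finitely many actions or for uncontrolled jumps. No ellipticity, symmetry or scaling is required. Let $\omega(\lambda)$ be the supremum of $|\psi_a-\psi_{a'}|$ over the frequencies at which all the real parts are at most $\lambda$. If $\int_1^\infty\omega(\lambda)^2\lambda^{-3}d\lambda$ is finite, the value function is Lipschitz in $g$ for the $L^4$ norm. If it is infinite, one Lebesgue-null set can be reached almost surely from every initial point, and a lower semicontinuous reward can be lowered outside this set without changing the value before maturity. As an application, we determine which L\'evy processes with bounded jumps keep a density under every bounded adapted drift, and which ones can be given an atom by such a drift.
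\end{abstract}

\textbf{Key-words:} mixed optimal control/stopping, Borel reward, $\mathcal E^f$-expectation, controlled L\'evy process, absolute continuity, singular law, maximal inequality.

\section{Introduction}

In its simplest form, the value function of a Markovian control problem with horizon $T$ and terminal reward $g$ is
\begin{equation}\label{simple}
u_g(t,x)=\sup_{\alpha}\E\big[g(X_T^{\alpha,t,x})\big],
\end{equation}
where $X^{\alpha,t,x}$ starts from $x$ at time $t$ and is driven by the control $\alpha$. A continuous reward is determined by its values outside any Lebesgue-null set. A Borel reward is not, and one may ask whether
\begin{equation}\label{question}
g=\tilde g\ \text{ a.e.}\quad\Longrightarrow\quad u_g(t,\cdot)=u_{\tilde g}(t,\cdot)\ \text{ a.e.},\qquad t<T.
\end{equation}
This property is needed if the associated Hamilton--Jacobi--Bellman (HJB) semigroup is to act on a Lebesgue space. For one fixed control and state-independent coefficients, it follows from Fubini's theorem. The difficulty is that there are uncountably many controls, and that the best one depends on $x$.

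Dynamic programming itself requires little regularity of $g$. Bouchard and Touzi (2011) introduced in \cite{BT} a weak dynamic programming principle based on semicontinuous envelopes. Dumitrescu, Quenez and Sulem (2016) extended it in \cite{DQS} to Borel rewards, to optimal stopping, and to the nonlinear expectation $\mathcal E^f$ generated by a backward stochastic differential equation (BSDE) with jumps. They deduced that $u_g$ is a weak viscosity solution of an HJB variational inequality. In these works $g$ is defined everywhere, and \eqref{question} is not considered.

Some cases of \eqref{question} are understood. Girsanov's theorem settles the control of the drift of a Brownian motion. In the opposite direction, Fabes and Kenig (1981) constructed in \cite{FK} uniformly elliptic diffusions whose law at a given time is singular; see also Kaufman and Wu (1988) \cite{KW}. Denk, Kupper and Nendel (2021) studied in \cite{DKN} the semigroup \eqref{simple} on $L^p$, with Brownian motion with uncertain drift and compound Poisson processes with uncertain intensity as examples. For stable or stable-like noise of index greater than one, densities exist under bounded measurable drifts, by Bogdan and Jakubowski (2007) \cite{BJ} and Debussche and Fournier (2013) \cite{DF}. Related criteria, based on the regularity of the coefficients, are given in \cite{FP,BC}. For a real L\'evy process whose exponent satisfies $|\xi|=o(\re\psi(\xi))$, perturbed by a bounded drift, Kurenok (2007) obtained in \cite{K} estimates which are integrated in time, and so do not concern a prescribed horizon. These results are sufficient conditions or counterexamples for particular kinds of noise.

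Here we give a necessary and sufficient condition, for the control/stopping criterion of \cite{DQS}. We assume that the coefficients do not depend on the state, so that each action $a$ produces a L\'evy process, with bounded jumps and exponent $\psi_a$. This is the setting of nonlinear L\'evy processes, see Neufeld and Nutz (2017) \cite{NN}. We also assume that the $\psi_a$ span a finite-dimensional space. The L\'evy processes are otherwise arbitrary. Set
\begin{equation}\label{index}
\omega(\lambda):=\sup\Big\{\max_{a,a'}|\psi_a(\xi)-\psi_{a'}(\xi)|\ :\ \max_a\re\psi_a(\xi)\le\lambda\Big\},
\qquad
\mathcal I:=\int_1^\infty\frac{\omega(\lambda)^2}{\lambda^3}\,d\lambda .
\end{equation}
We prove that \emph{\eqref{question} holds if and only if $\mathcal I<\infty$}. In that case $g\mapsto u_g(t,\cdot)$ is Lipschitz in $L^4$. When $\mathcal I=\infty$, the controller can force $X_T$ into a fixed null set, even if he starts to act arbitrarily late. The ratio $\omega(\lambda)/\lambda$ measures his influence on the Fourier modes which the noise does not erase during the last $1/\lambda$ units of time.

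The same criterion covers the control of the drift, of the volatility and of the jumps. For instance, let $L$ be symmetric with L\'evy density $z^{-2}\log^\gamma(1/|z|)$ on $\{|z|<1/2\}$. A bounded adapted drift can create an atom at time $T$ if and only if $\gamma<-1$, and a singular law if and only if $\gamma\le1/2$.

Square-summability conditions for absolute continuity go back to Kakutani (1948) \cite{Ka} and to the theory of Riesz products \cite[Chapter V]{Z}. They appear for elliptic measure in Fabes, Jerison and Kenig (1984) \cite{FJK}, and in an entropy bound for Brownian martingales in Eldan, Mikulincer and Zhai (2020) \cite{EMZ}. Our singular laws are controlled analogues of Riesz products, and we detect their singularity by an almost orthogonal series, in the manner of Peyri\`ere (1975) \cite{P}. The positive half is a fixed-time version of the perturbation method of Stroock and Varadhan \cite{SV}, carried out with Plancherel's formula as in \cite{K}. Neither half uses a relation between time scales and space scales, which is why no regularity of the exponents is needed.

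Section \ref{sec2} sets up the problem. In Section \ref{sec3} we prove a maximal inequality, construct the controls which reach a null set, and deduce the dichotomy. Section \ref{sec4} applies it to the control of the drift, of the volatility and of the jumps. The measurability facts that we need are in the Appendix.

\section{Formulation of the problem}\label{sec2}

We work on the canonical space of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\mathbf E$. Here $\mathbf E$ is a Borel subset of a Euclidean space, the compensator of $N$ is $\nu(de)ds$ with $\nu$ $\sigma$-finite, and $\tilde N$ is the compensated measure. Let $\mathbb F^t=(\mathcal F^t_s)_{s\ge t}$ be the completed filtration generated by the increments of $W$ and $N$ after $t$, and let $\mathcal T_t$ be the set of its stopping times with values in $[t,T]$. The norm of $L^p(\R^d,dx)$ is $\|\cdot\|_p$. The letter $C$ denotes constants which may change from line to line.

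Let $\mathbf A$ be a nonempty compact subset of a Euclidean space. The set $\mathcal A_t$ of controls consists of the $\mathbb F^t$-predictable $\mathbf A$-valued processes, with the distance given by $\|\alpha-\alpha'\|^2:=\E\int_t^T|\alpha_s-\alpha'_s|^2ds$. The state is
\begin{equation}\label{state}
X_s^{\alpha,t,x}=x+\int_t^sb(\alpha_r)dr+\int_t^s\sigma(\alpha_r)dW_r+\int_t^s\!\!\int_{\mathbf E}\beta(\alpha_r,e)\tilde N(dr,de)\in\R^d .
\end{equation}
The maps $b,\sigma$ are Lipschitz, and $\beta$ is bounded and measurable, with $|\beta(a,e)|\le\Psi(e)$ and $|\beta(a,e)-\beta(a',e)|\le|a-a'|\Psi(e)$ for some $\Psi\in L^2_\nu$. Every moment of $\sup_s|X_s^{\alpha,t,x}-x|$ is then bounded, and tends to $0$ as $t\uparrow T$, uniformly in $\alpha$. Moreover,
\begin{equation}\label{stab}
\E\sup_s|X_s^{\alpha,t,x}-X_s^{\alpha',t,x'}|^2\le C\big(|x-x'|^2+\|\alpha-\alpha'\|^2\big).
\end{equation}

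The driver and the obstacle are as in \cite{DQS}.

\begin{assumption}\label{H1}
The function $f:\mathbf A\times[0,T]\times\R^d\times\R\times\R^d\times L^2_\nu\to\R$ is measurable, and:
\begin{itemize}
\item[(i)] $|f(a,s,x,0,0,0)|\le C(1+|x|^p)$ for some $p\ge1$;
\item[(ii)] $f(a,s,x,y,z,k)$ is Lipschitz in $(a,x,y,z,k)$, uniformly in $s$;
\item[(iii)] $f(a,s,x,y,z,k)-f(a,s,x,y,z,k')\ge\langle\chi,k-k'\rangle_{L^2_\nu}$, where $\chi$ is a measurable $L^2_\nu$-valued function of all the variables, with $\chi\ge-1$ and $|\chi|\le\Psi$.
\end{itemize}
The function $h:[0,T]\times\R^d\to\R$ is continuous, and Lipschitz in $x$ uniformly in time.
\end{assumption}

For $\tau\in\mathcal T_t$ and $\zeta\in L^2(\mathcal F^t_\tau)$, let $\mathcal E^{\alpha,t,x}_{t,\tau}[\zeta]$ be the value $Y_t$ of the square integrable solution of
\[
-dY_s=f(\alpha_s,s,X_s^{\alpha,t,x},Y_s,Z_s,K_s)ds-Z_s\cdot dW_s-\int_{\mathbf E}K_s(e)\tilde N(ds,de),\qquad Y_\tau=\zeta .
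\]
Let $\mathcal G$ be the set of Borel functions on $\R^d$ with polynomial growth. For $g\in\mathcal G$, the value function is
\begin{equation}\label{value}
u_g(t,x):=\sup_{\alpha\in\mathcal A_t}\sup_{\tau\in\mathcal T_t}\mathcal E^{\alpha,t,x}_{t,\tau}\big[h(\tau,X_\tau^{\alpha,t,x})\mathbf 1_{\tau<T}+g(X_T^{\alpha,t,x})\mathbf 1_{\tau=T}\big].
\end{equation}
We use only the following properties of the nonlinear expectation.

\begin{lemma}\label{bsde}
With a constant $C$ which depends only on the data,
\begin{align}
\big|\mathcal E^{\alpha,t,x}_{t,\tau}[\zeta]-\mathcal E^{\alpha',t,x'}_{t,\tau}[\zeta']\big|^2&\le C\big(\E|\zeta-\zeta'|^2+|x-x'|^2+\|\alpha-\alpha'\|^2\big),\label{E1}\\
\mathcal E^{\alpha,t,x}_{t,\tau}[\zeta]-\mathcal E^{\alpha,t,x}_{t,\tau}[\zeta']&\ge c\,\e^{-CT}\quad\text{if }\zeta\ge\zeta'+c\text{ for a constant }c\ge0,\label{E2}\\
\big|\mathcal E^{\alpha,t,x}_{t,\tau}[\zeta]-\E[\zeta]\big|^2&\le C(T-t)\big(1+|x|^{2p}+\E|\zeta|^2\big).\label{E3}
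\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{E1} is the usual $L^2$ estimate for Lipschitz BSDEs with jumps \cite{QS}, combined with \eqref{stab}. Inequality \eqref{E2} is the comparison theorem of \cite{QS}, in the form given in \cite[Section 4.1]{DQS}. For \eqref{E3}, take expectations in the BSDE, and apply the Cauchy--Schwarz inequality and the $L^2$ bound on $(Y,Z,K)$.
\end{proof}

Under the constant control $a$, the state is a L\'evy process with $\E\,\e^{i\xi\cdot(X_s-x)}=\e^{-(s-t)\psi_a(\xi)}$, where
\[
\psi_a(\xi)=-i\,b(a)\cdot\xi+\tfrac12|\sigma(a)^\top\xi|^2+\int_{\mathbf E}\big(1-\e^{i\xi\cdot\beta(a,e)}+i\xi\cdot\beta(a,e)\big)\nu(de).
\]
This function is continuous in $(a,\xi)$. We have $2\re\psi_a(\xi)=|\sigma(a)^\top\xi|^2+\int|1-\e^{i\xi\cdot\beta(a,e)}|^2\nu(de)$. Hence any average $q$ of functions $\re\psi_a$ is even and satisfies
\begin{equation}\label{subadd}
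0\le q(\xi)\le C|\xi|^2,\qquad \sqrt{q(\xi+\xi')}\le\sqrt{q(\xi)}+\sqrt{q(\xi')}.
\end{equation}
We write
\[
\rho(\xi):=\max_a\re\psi_a(\xi),\qquad D(\xi):=\max_{a,a'}|\psi_a(\xi)-\psi_{a'}(\xi)|,
\]
so that $\omega(\lambda)=\sup_{\rho\le\lambda}D\in[0,\infty]$ in \eqref{index}.

\begin{assumption}\label{H2}
The functions $\psi_a$, $a\in\mathbf A$, span a finite-dimensional space.
\end{assumption}

This holds when $\mathbf A$ is finite, which covers switching between any finite number of L\'evy processes with bounded jumps. It also holds for general $\mathbf A$, $b$ and $\sigma$ when $\beta$ does not depend on $a$. Assumptions \ref{H1} and \ref{H2} are in force from now on.

Fix $a_0\in\mathbf A$, and choose $a_1,\dots,a_n$ such that the functions $\delta_l:=\psi_{a_l}-\psi_{a_0}$ form a basis of the span of all the $\psi_a-\psi_{a_0}$. Then
\begin{equation}\label{basis}
\psi_a=\psi_{a_0}+\sum_{l=1}^n\kappa_l(a)\,\delta_l .
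\end{equation}
A linear form on a finite-dimensional space of functions is a combination of point evaluations. The $\kappa_l$ are therefore continuous, and so bounded. In particular,
\begin{equation}\label{equiv}
\max_l|\delta_l|\le D\le C\max_l|\delta_l| .
\end{equation}

\section{The dichotomy}\label{sec3}

We first study the laws of $X_T$. When $\mathcal I<\infty$ we bound them in $L^2$, and when $\mathcal I=\infty$ we make them singular. Lemma \ref{bsde} then transfers both results to the value function.

\subsection{A maximal inequality}

For a Borel function $\phi\ge0$, set
\[
\mathcal M_t\phi(x):=\sup_{\alpha\in\mathcal A_t}\E\,\phi(X_T^{\alpha,t,x}).
\]
This function is Lebesgue measurable by Lemma \ref{select}. For statements about every initial point, we use the condition of Hartman and Wintner \cite{HW}:
\begin{equation}\label{HW}
\rho(\xi)/\log|\xi|\longrightarrow\infty\quad\text{as }|\xi|\to\infty .
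\end{equation}

\begin{proposition}\label{L2}
Suppose that $\mathcal I<\infty$.
\begin{itemize}
\item[(i)] There is $C$ such that $\|\mathcal M_t\phi\|_2\le C\|\phi\|_2$ for all $t<T$ and all Borel $\phi\ge0$.
\item[(ii)] If \eqref{HW} holds and $t<T$, then $X_T^{\alpha,t,x}$ has a density, whose $L^2$ norm is at most a constant $C_t$ independent of $\alpha$ and $x$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\omega$ is nondecreasing, $\omega(\lambda)^2/(2\lambda^2)\le\int_\lambda^\infty\omega(r)^2r^{-3}dr$. So $\omega$ is finite and $\omega(\lambda)=o(\lambda)$. It follows that
\[
\re\psi_{a_0}\ge\rho-\omega(\rho)\ge\rho/2-C .
\]
Take $c=0$ for part (i) and $c=d/(T-t)$ for part (ii). Set $\tilde\psi(\xi):=\psi_{a_0}(\xi)-c\log(1+|\xi|^2)$ and $\Lambda:=1+\rho$. In both cases,
\begin{equation}\label{coercive}
\re\tilde\psi\ge\Lambda/4-C .
\end{equation}
In this proof, the constants depend on $t$ only through $c$.

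\emph{Step 1: an estimate for mixtures.} Let $m$ be a probability measure on $\R^d$, and let $x\mapsto\alpha^x\in\mathcal A_t$ be a Borel map with countably many values. Writing $X^x=X^{\alpha^x,t,x}$, define the measures
\[
\mu_s(B):=\int P(X^x_s\in B)\,m(dx),\qquad
\mu^l_s(B):=\int\E\big[\kappa_l(\alpha^x_s)\mathbf 1_B(X^x_s)\big]\,m(dx).
\]
They satisfy $|\mu^l_s|\le C\mu_s$. By It\^o's formula and \eqref{basis}, the Fourier transform $\hat\mu_s(\xi)=\int\e^{i\xi\cdot y}\mu_s(dy)$ is absolutely continuous in $s$, and
\[
\partial_s\hat\mu_s=-\psi_{a_0}\hat\mu_s-\sum_l\delta_l\,\hat\mu^l_s .
\]
For $\varepsilon>0$, let $\pi_s$ be the probability density with Fourier transform $\e^{-\varepsilon|\xi|^2}(1+|\xi|^2)^{-c(T-s)}$; it is a gamma mixture of Gaussian densities. Set $v_s:=\mu_s*\pi_s$ and $v^l_s:=\mu^l_s*\pi_s$. Since $\pi_s\ge0$, we have $|v_s^l|\le Cv_s$ pointwise. Since $\varepsilon>0$, we have $\sup_s\|v_s\|_2<\infty$. Duhamel's formula gives
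\[
\hat v_s=\e^{-(s-t)\tilde\psi}\,\hat v_t-\sum_l\int_t^s\e^{-(s-r)\tilde\psi}\,\delta_l\,\hat v^l_r\,dr .
\]
By \eqref{coercive}, \eqref{equiv} and the Cauchy--Schwarz inequality,
\begin{equation}\label{duhamel}
|\hat v_s|^2\le C|\hat v_t|^2+C\sum_l\int_t^s\frac{D^2}{\Lambda}\,\e^{-(s-r)\Lambda/4}\,|\hat v^l_r|^2dr .
\end{equation}
If $2^j\le\Lambda(\xi)<2^{j+1}$, then $D(\xi)\le\omega(2^{j+1})$. Hence, at every frequency,
\[
\frac{D^2}{\Lambda}\e^{-r\Lambda/4}\le G(r):=\sum_{j\ge0}2^{-j}\omega(2^{j+1})^2\e^{-2^jr/4},
\qquad
\int_0^\infty G(r)dr=4\sum_{j\ge0}4^{-j}\omega(2^{j+1})^2\le C\mathcal I .
\]
Integrating \eqref{duhamel} in $\xi$ and using Plancherel's formula, we obtain
\[
\|v_s\|_2^2\le C\|v_t\|_2^2+C\int_t^sG(s-r)\|v_r\|_2^2\,dr .
\]
Choose $\lambda>0$ such that $C\int_0^\infty G(r)\e^{-\lambda r}dr\le1/2$. Multiply by $\e^{-\lambda(s-t)}$ and take the supremum in $s$, which is finite. The last term is absorbed, and
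\begin{equation}\label{mixture}
\|v_T\|_2\le C\|v_t\|_2,
\end{equation}
with $C$ independent of $\varepsilon$, of $m$ and of the controls.

\emph{Step 2: conclusion.} The probability measures having a density of $L^2$ norm at most a given number form a weakly closed set, and $v_T$ tends weakly to $\mu_T$ as $\varepsilon\to0$.

For (ii), let $m$ be the Dirac mass at $x$. Then $|\hat v_t(\xi)|\le(1+|\xi|^2)^{-d}$, and \eqref{mixture} gives the result.

For (i), let $m$ have a density $w\in L^2$. Then $\|v_t\|_2\le\|w\|_2$, so $\mu_T$ has a density of norm at most $C\|w\|_2$. This remains true for any Borel map $x\mapsto\alpha^x$. Indeed, $\mathcal A_t$ is separable, so such a map is a uniform limit of Borel maps with countably many values, and the corresponding measures $\mu_T$ converge weakly by \eqref{stab}. Now let $\phi\ge0$ be bounded and Borel, let $\eta>0$, and take for $x\mapsto\alpha^x$ the $\eta$-optimal selection of Lemma \ref{select}. We get
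\[
\int w\,\mathcal M_t\phi\,dx\le\eta+\int\phi\,d\mu_T\le\eta+C\|w\|_2\|\phi\|_2 .
\]
Since $\eta$ and the probability density $w\in L^2$ are arbitrary, (i) holds for bounded $\phi$. The general case follows because $\mathcal M_t$ commutes with increasing limits.
\end{proof}

\subsection{Steering the state into a null set}

\begin{proposition}\label{steer}
Suppose that $\mathcal I=\infty$. There is a Lebesgue-null Borel set $S\subset\R^d$, depending only on the exponents $\psi_a$, with the following property. For all $t\le t'<T$, $x\in\R^d$ and $\alpha\in\mathcal A_t$, there is $\alpha'\in\mathcal A_t$, equal to $\alpha$ on $[t,t']$, such that $X_T^{\alpha',t,x}\in S$ a.s.
\end{proposition}

Only two actions are needed. By \eqref{equiv}, there is an index $l$ for which the integral $\mathcal I$ remains infinite when $D$ is replaced by $|\delta_l|$. Set $a_+:=a_l$, $a_-:=a_0$, and
\[
\psi:=\tfrac12(\psi_{a_+}+\psi_{a_-}),\qquad\delta:=\tfrac12(\psi_{a_+}-\psi_{a_-}),\qquad q:=\re\psi .
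\]
Then $|\re\delta|\le q\le\rho$, and therefore
\begin{equation}\label{pair}
\int_1^\infty\Big(\sup_{q\le\lambda}|\delta|\Big)^2\frac{d\lambda}{\lambda^3}=\infty .
\end{equation}

We describe the controls before giving the proof. Let $(s_k)_{k\ge1}$ be positive numbers with $s_{k+1}\le s_k/2$, and set $t_k:=T-s_k$. Choose $k_0$ with $t_{k_0}\ge t'$, and follow $\alpha$ until $t_{k_0}$. At each time $t_k$, $k\ge k_0$, choose $\theta_k\in[-s_k/2,s_k/2]$ as a Borel function of the current state. Use $a_+$ during the next $(s_k-s_{k+1}+\theta_k)/2$ units of time, and then $a_-$ until $t_{k+1}$. By induction on $k$, this defines a control $\alpha'\in\mathcal A_t$ and its state $X$.

Write $\E_k$ for the conditional expectation given $\mathcal F^t_{t_k}$. For $\xi\in\R^d$ and $k\ge k_0$, set
\[
\Phi_k(\xi):=\e^{i\xi\cdot X_{t_k}-s_k\psi(\xi)},\qquad
B_k:=\E_k\Phi_{k+1}-\Phi_k,\qquad M_k:=\Phi_{k+1}-\E_k\Phi_{k+1}.
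\]

\begin{lemma}\label{onestep}
For each $\xi$ and $k\ge k_0$, we have $\E_k\Phi_{k+1}=\Phi_k\,\e^{-\theta_k\delta}$, and
\begin{align}
&|B_k|\le|\theta_k\delta|\,\e^{-s_kq/2},\qquad |B_k+\theta_k\delta\,\Phi_k|\le\tfrac12|\theta_k\delta|^2,\label{B}\\
&\E|M_k|^2\le\min\big(\e^{-2s_{k+1}q},\,3s_kq\big).\label{M}
\end{align}
Moreover, for each $j\ge k_0$,
\begin{equation}\label{telescope}
\e^{i\xi\cdot X_T}=\Phi_j(\xi)+\sum_{k\ge j}\big(B_k(\xi)+M_k(\xi)\big)\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Given $\mathcal F^t_{t_k}$, the increment $X_{t_{k+1}}-X_{t_k}$ is the sum of two independent L\'evy increments. Its characteristic function is $\exp(-(s_k-s_{k+1})\psi-\theta_k\delta)$, which gives the first identity. Since $|\theta_k\re\delta|\le s_kq/2$,
\begin{equation}\label{modulus}
\e^{-3s_kq/2}\le|\Phi_k\,\e^{-r\theta_k\delta}|\le\e^{-s_kq/2},\qquad0\le r\le1 .
\end{equation}
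Taylor's formula in $r$ gives \eqref{B}. Next,
\[
\E|M_k|^2=\E|\Phi_{k+1}|^2-\E|\E_k\Phi_{k+1}|^2\le\e^{-2s_{k+1}q}-\e^{-3s_kq},
\]
which gives \eqref{M}. Finally, $X$ has a.s.\ no jump at $T$, so $\Phi_k(\xi)\to\e^{i\xi\cdot X_T}$. The two series in \eqref{telescope} converge absolutely a.s., by \eqref{B} and \eqref{M}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{steer}]
\emph{Case 1: $|\delta|/(1+q)$ is unbounded.} Then $|\im\delta|/(1+q)$ is unbounded too. We can thus choose $\xi_k$ inductively so that the numbers $s_k:=2\pi/|\im\delta(\xi_k)|$ satisfy
\[
s_k\,q(\xi_k)\le2^{-k},\qquad s_{k+1}\le2^{-k}s_k .
\]
Since $\delta$ is continuous, $|\xi_k|\to\infty$. The set
\[
S:=\{y:\cos(\xi_k\cdot y)\to1\}
\]
is null, by the Riemann--Lebesgue lemma applied to its intersections with balls.

As $\theta_k$ runs over $[-s_k/2,s_k/2]$, the number $\theta_k\im\delta(\xi_k)$ runs over $[-\pi,\pi]$. We choose $\theta_k$ so that $\Phi_k(\xi_k)\e^{-\theta_k\delta(\xi_k)}$ is real and positive. By \eqref{modulus}, $\E\,\Phi_{k+1}(\xi_k)\ge1-2\cdot2^{-k}$. By \eqref{B},
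\[
\sum_{j>k}|B_j(\xi_k)|\le s_{k+1}|\delta(\xi_k)|\le(2\pi+1)2^{-k}.
\]
Then \eqref{telescope} gives $\E[1-\cos(\xi_k\cdot X_T)]\le10\cdot2^{-k}$ for $k\ge k_0$. These bounds are summable, so $X_T\in S$ a.s.

\medskip
\emph{Case 2: $|\delta|\le C_0(1+q)$ for some $C_0$.} Here we bias each mode slightly, and accumulate the biases.

\emph{Step 1: the frequencies.} For $j\ge0$, let $d_j:=\sup\{|\delta|/q:2^j\le q<2^{j+1}\}$, with $\sup\emptyset=0$. If $2^j\le\lambda<2^{j+1}$, then
\[
\sup_{q\le\lambda}|\delta|^2\le4C_0^2+\sum_{k=0}^j4^{k+1}d_k^2 .
\]
So the integral in \eqref{pair} is at most $C+C\sum_jd_j^2$, and $\sum_jd_j^2=\infty$. This series diverges along some residue class modulo $8$. For each $j$ in that class with $d_j>0$, pick a frequency with $2^j\le q<2^{j+1}$ and $|\delta|/q\ge d_j/2$. We obtain a sequence $(\xi_k)_{k\ge1}$ such that, with $q_k:=q(\xi_k)$ and $\varepsilon_k:=|\delta(\xi_k)|/q_k$,
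\[
q_1\ge1,\qquad q_{k+1}\ge128\,q_k,\qquad0<\varepsilon_k\le2C_0,\qquad H_n:=\sum_{k\le n}\varepsilon_k^2\longrightarrow\infty .
\]

\emph{Step 2: the control.} Take $s_k:=1/q_k$, and define $U_k$ by
\[
s_k\,\delta(\xi_k)\,\Phi_k(\xi_k)=\e^{-1}\varepsilon_kU_k .
\]
Then $U_k$ is $\e^{i\xi_k\cdot X_{t_k}}$ multiplied by a deterministic number of modulus one. Hence $U_k^2=c_k\Phi_k(2\xi_k)$, where the number $c_k$ depends only on $\xi_k$, $\psi$ and $\delta$. By \eqref{subadd}, $q(2\xi_k)\le4q_k$, so $|c_k|\le\e^4$. With $\eta\in(0,1/2]$ to be fixed, we take
\[
\theta_k:=-\eta\,s_k\re U_k .
\]
The second inequality in \eqref{B} and the identity $2(\re U_j)^2=1+\re(U_j^2)$ give, for $j\ge k_0$,
\begin{equation}\label{diag}
\re B_j(\xi_j)\ge\frac{\eta\varepsilon_j}{2\e}\big(1+\re(U_j^2)\big)-C_0\eta^2\varepsilon_j .
\end{equation}
The first inequality in \eqref{B} and the bound $r\e^{-r/2}\le\min(r,3/r)$ give
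\begin{equation}\label{offdiag}
\sum_{k\ne j}|B_k(\xi_j)|\le\eta\varepsilon_j\sum_{k\ne j}\frac{q_j}{q_k}\e^{-q_j/(2q_k)}\le\frac{4}{127}\,\eta\varepsilon_j,
\qquad
\sum_{k\ge j}|B_k(2\xi_j)|\le10\,C_0\eta .
\end{equation}
For the last bound we used $|\delta(2\xi_j)|\le5C_0q_j$.

\emph{Step 3: a function which is large at $X_T$.} The main term of \eqref{diag} vanishes when $U_j^2=-1$, and a degenerate noise need not move the state away from such points. We cancel the term $\re(U_j^2)$ by a second harmonic. Set
\[
\varphi_j(y):=\re\Big(\e^{i\xi_j\cdot y}-\frac{\eta\varepsilon_j}{2\e}\,c_j\,\e^{2i\xi_j\cdot y}\Big),\qquad F_n:=\sum_{j\le n}\varepsilon_j\varphi_j .
\]
Let $j\ge k_0$. Apply \eqref{telescope} to $\xi_j$ from the index $k_0$, and to $2\xi_j$ from the index $j$. With \eqref{diag} and \eqref{offdiag}, this gives
\begin{equation}\label{gain}
\varphi_j(X_T)\ge\eta\varepsilon_j\Big(\frac1{2\e}-\frac4{127}-C_1\eta\Big)-\e^{-q_j/q_{k_0}}+\sum_{k\ge k_0}R_{jk},
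\end{equation}
where $C_1:=(1+5\e^3)C_0$ and
\[
R_{jk}:=\re\Big(M_k(\xi_j)-\mathbf 1_{k\ge j}\frac{\eta\varepsilon_j}{2\e}\,c_jM_k(2\xi_j)\Big).
\]
We now fix $\eta$, depending only on $C_0$, so that the parenthesis in \eqref{gain} is at least $1/10$.

By \eqref{M}, for $j\le k$ we have $\E|M_k(\xi_j)|^2+\E|M_k(2\xi_j)|^2\le15\,q_j/q_k$. For $j>k$ we have $\E|M_k(\xi_j)|^2\le q_{k+1}/q_j$. Hence $(\E R_{jk}^2)^{1/2}\le C2^{-|j-k|}$. Set
\[
R_n:=\sum_{k\ge k_0}\ \sum_{j=k_0}^n\varepsilon_jR_{jk}.
\]
The inner sums are martingale differences in $k$. By orthogonality and Young's convolution inequality,
\[
\E R_n^2\le C\sum_k\Big(\sum_{j\le n}\varepsilon_j2^{-|j-k|}\Big)^2\le CH_n .
\]
Multiplying \eqref{gain} by $\varepsilon_j$ and summing, we obtain
\[
F_n(X_T)\ge\frac{\eta}{10}H_n-C(k_0)+R_n .
\]
Choose integers $n_1<n_2<\dots$ with $H_{n_r}\ge2^r$. Then $\sum_r\E(R_{n_r}/H_{n_r})^2<\infty$, so $R_{n_r}/H_{n_r}\to0$ a.s. Thus $X_T$ belongs a.s.\ to
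\[
S:=\Big\{y:\liminf_{r\to\infty}F_{n_r}(y)/H_{n_r}>0\Big\}.
\]
This Borel set does not depend on $t$, $x$, $\alpha$ or $k_0$.

\emph{Step 4: $S$ is null.} For $j<k$, \eqref{subadd} gives
\[
C|\xi_k-\xi_j|^2\ge q(\xi_k-\xi_j)\ge(\sqrt{q_k}-\sqrt{q_j})^2\ge q_k/2 .
\]
Hence $\sum_{j\ne k}\e^{-|\xi_k-\xi_j|^2/2}<\infty$. Let $\Gamma$ be the standard Gaussian measure on $\R^d$. In $L^2(\Gamma)$, each of the families $(\e^{i\xi_j\cdot y})_j$ and $(\e^{2i\xi_j\cdot y})_j$ then has a Gram matrix with summable off-diagonal entries. It follows that $\int F_n^2\,d\Gamma\le C(1+H_n)$. As in Step 3, $F_{n_r}/H_{n_r}\to0$ $\Gamma$-a.e., so $S$ is Lebesgue-null.
\end{proof}

\subsection{A dichotomy for the value function}

\begin{theorem}[Null sets of the terminal reward]\label{main}
Consider the problem \eqref{state}, \eqref{value} under Assumptions \ref{H1} and \ref{H2}.
\begin{itemize}
\item[(i)] Suppose that $\mathcal I<\infty$. There is $C$ such that, for all $t<T$ and $g,\tilde g\in\mathcal G$,
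\begin{equation}\label{lip}
\|u_g(t,\cdot)-u_{\tilde g}(t,\cdot)\|_4\le C\|g-\tilde g\|_4 .
\end{equation}
In particular \eqref{question} holds. Moreover, for each $g\in\mathcal G$,
\begin{equation}\label{trace}
u_g(t,\cdot)\longrightarrow g\vee h(T,\cdot)\quad\text{in }L^1_{\rm loc}(\R^d)\text{ as }t\uparrow T .
\end{equation}
If \eqref{HW} also holds, then for each $t<T$ the function $u_g(t,\cdot)$ is continuous, and
\begin{equation}\label{unif}
\sup_x|u_g(t,x)-u_{\tilde g}(t,x)|\le C_t\|g-\tilde g\|_4 .
\end{equation}
\item[(ii)] Suppose that $\mathcal I=\infty$, and let $S$ be the null set of Proposition \ref{steer}. If $g\in\mathcal G$ is lower semicontinuous, and if $\tilde g\in\mathcal G$ satisfies $\tilde g\le g$ with equality on $S$, then
\[
u_{\tilde g}=u_g\quad\text{on }[0,T)\times\R^d .
\]
There are bounded rewards for which \eqref{question} fails at every $t<T$, and for which \eqref{trace} fails.
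\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{E1},
\[
|u_g(t,x)-u_{\tilde g}(t,x)|^2\le C\,\mathcal M_t\big(|g-\tilde g|^2\big)(x).
\]
The two parts of Proposition \ref{L2} then give \eqref{lip} and \eqref{unif}.

Suppose next that $g$ is continuous. By \eqref{E1} and the moment bounds on $X$, the function $u_g(t,\cdot)$ is continuous. By \eqref{E3} and the same bounds, as $t\uparrow T$ the criterion in \eqref{value} equals
\[
h(T,x)P(\tau<T)+g(x)P(\tau=T)+o(1),
\]
uniformly in $(\alpha,\tau)$ and locally uniformly in $x$. Both $\tau=t$ and $\tau=T$ are allowed, so \eqref{trace} holds for $g$.

For a general $g\in\mathcal G$, there are continuous $g_n\in\mathcal G$ with $\|g-g_n\|_4\to0$: use a partition of unity and mollify each piece. Since the constant in \eqref{lip} does not depend on $t$, \eqref{trace} passes from $g_n$ to $g$. Under \eqref{HW}, the continuity of $u_g(t,\cdot)$ follows from \eqref{unif}.

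(ii) Fix $t<T$, $x$, $\alpha\in\mathcal A_t$ and $\tau\in\mathcal T_t$, and write $X=X^{\alpha,t,x}$. Applying Proposition \ref{steer} with $t'\uparrow T$, we get controls $\alpha^n$ with $\|\alpha^n-\alpha\|\to0$, whose states $X^n$ satisfy $X_T^n\in S$ a.s. Thus
\[
\tilde g(X_T^n)=g(X^n_T)\ge\zeta_n:=g(X_T^n)\wedge g(X_T).
\]
By \eqref{stab} and lower semicontinuity, $\zeta_n\to g(X_T)$ in probability, and then in $L^2$ by the moment bounds. By \eqref{E2} and \eqref{E1},
\[
u_{\tilde g}(t,x)\ge\mathcal E^{\alpha^n,t,x}_{t,\tau}\big[h(\tau,X^n_\tau)\mathbf 1_{\tau<T}+\zeta_n\mathbf 1_{\tau=T}\big]
\longrightarrow\mathcal E^{\alpha,t,x}_{t,\tau}\big[h(\tau,X_\tau)\mathbf 1_{\tau<T}+g(X_T)\mathbf 1_{\tau=T}\big].
\]
Hence $u_{\tilde g}\ge u_g$. The opposite inequality follows from \eqref{E2}.

Finally, take for $g$ a constant $c>0$, and let $\tilde g=c\mathbf 1_S$, which vanishes a.e. By \eqref{E2}, for any $\alpha$,
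\[
u_{\tilde g}(t,x)=u_c(t,x)\ge\mathcal E^{\alpha,t,x}_{t,T}[0]+c\,\e^{-CT}.
\]
By \eqref{E3}, $\mathcal E^{\alpha,t,x}_{t,T}[0]$ and $u_0(t,x)$ are bounded for $t<T$ and $|x|\le1$. For $c$ large, we thus have $u_{\tilde g}\ge1+\max(u_0,h(T,\cdot),0)$ on this set. So both \eqref{question} and \eqref{trace} fail.
\end{proof}

\begin{remark}
The criterion does not involve $f$, $h$ or $T$. For the problem \eqref{simple}, Propositions \ref{L2} and \ref{steer} show that the HJB semigroup is well defined and Lipschitz on $L^2(\R^d)$ if and only if $\mathcal I<\infty$. The examples of \cite{DKN} mentioned in the introduction correspond to $\omega(\lambda)=O(\sqrt\lambda)$ and to bounded $\omega$. In \cite{DQS}, the terminal condition is imposed pointwise at $t=T$. By \eqref{trace}, it is also attained in the mean for every Borel reward, up to the usual correction by the obstacle, exactly when $\mathcal I<\infty$.
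\end{remark}

\begin{remark}
Assumption \ref{H2} cannot be dropped from (i). Let $d=1$, $\mathbf A=[1,2]$, $f=h=0$, and let $X$ move only by jumps of size $\alpha_s$, at the times of a Poisson process of rate one. Then $\psi_a(\xi)=1-\e^{ia\xi}$, so $\mathcal I<\infty$. For $g=\mathbf 1_{\{0\}}$, however, $u_g(t,x)\ge(T-t)\e^{-(T-t)}$ on $[-2,-1]$. Some condition such as \eqref{HW} is also needed for \eqref{unif}, as an uncontrolled Poisson process shows.
\end{remark}

\section{Control of the drift, of the volatility and of the jumps}\label{sec4}

\subsection{A L\'evy process with a bounded adapted drift}

Let $L$ be any L\'evy process in $\R^d$ with bounded jumps, with exponent $\psi$ and L\'evy measure $\nu$. Let $\mathbf A$ be the closed unit ball, and
\begin{equation}\label{drift}
X_s^{\alpha,t,x}=x+\int_t^s\alpha_r\,dr+L_s-L_t .
\end{equation}
When $L$ has no Brownian part, the drift cannot be removed by a change of probability. Set
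\[
q_*(r):=\inf_{|\xi|>r}\re\psi(\xi),\qquad\mathcal J:=\int_0^\infty\frac{r\,dr}{(1\vee q_*(r))^2}.
\]

\begin{theorem}\label{thmdrift}
Consider \eqref{drift}, with $t<T$ and $x\in\R^d$ fixed.
\begin{itemize}
\item[(i)] If $\mathcal J<\infty$, then $X_T^{\alpha,t,x}$ has a density for every control, and these densities are bounded in $L^2$.
\item[(ii)] If $\mathcal J=\infty$, then the law of $X_T^{\alpha,t,x}$ is singular for some control.
\item[(iii)] The law of $X_T^{\alpha,t,x}$ has an atom for some control if and only if $L$ has paths of finite variation.
\end{itemize}
\end{theorem}

\begin{proof}
Here $D(\xi)=2|\xi|$ and $\rho=\re\psi$. The inequality $\omega(\lambda)>2r$ holds if $\lambda>q_*(r)$, and fails if $\lambda<q_*(r)$. Since $\omega(\lambda)^2=8\int_0^\infty r\,\mathbf 1_{\omega(\lambda)>2r}\,dr$, Fubini's theorem gives $\mathcal I=4\mathcal J$. If $\mathcal J<\infty$, then $2|\xi|\le\omega(\rho(\xi))\le\rho(\xi)+C$, so \eqref{HW} holds. Parts (i) and (ii) now follow from Propositions \ref{L2} and \ref{steer}.

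\emph{An atom forces finite variation.} Suppose that the event $F:=\{X_T=y\}$ has positive probability. Set
\[
\Pi(s,z):=P\big(|z+L_T-L_s-y|\le T-s\big).
\]
This function is upper semicontinuous, because $L$ is continuous in probability. Since $|\alpha|\le1$, we have $P(F\mid\mathcal F^t_s)\le\Pi(s,X_s)$ a.s.\ for each $s$. Since $X_T=X_{T-}$ a.s., $P(F\mid\mathcal F^t_s)\to\mathbf 1_F$ a.s.\ as $s\uparrow T$ along the rationals. By upper semicontinuity, almost surely on $F$ we thus have
\[
\Pi(s,X_{s-})\ge3/4\quad\text{and}\quad\Pi(s,X_s)\ge3/4\qquad\text{for all $s<T$ close enough to $T$.}
\]
A nonzero Gaussian part would give $\sup_z\Pi(s,z)\le C\sqrt{T-s}$, so $L$ has none.

Two events of probability at least $3/4$ intersect. So the set $\{z:\Pi(s,z)\ge3/4\}$ has diameter at most $2(T-s)$. Almost surely on $F$, it follows that $|\Delta L_s|\le2(T-s)$ for all $s$ close to $T$. Now the number of $s\in(T-\varepsilon,T)$ with $|\Delta L_s|>2(T-s)$ is a Poisson variable with mean $\int\min(|z|/2,\varepsilon)\,\nu(dz)$. If $\int_{|z|\le1}|z|\nu(dz)$ were infinite, this number would be a.s.\ infinite for every $\varepsilon>0$, a contradiction. Hence $L$ has finite variation.

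\emph{Finite variation allows an atom.} Write $L_s=b_0s+J_s$, with $J_s=\sum_{r\le s}\Delta L_r$. Let $V_s:=\sum_{r\le s}|\Delta L_r|$. For each $s>0$ we have $P(V_s\le s/2)>0$. Indeed, with positive probability there is no jump larger than $\varepsilon$, and the independent sum of the other jumps has a mean which tends to $0$ with $\varepsilon$. For small $s$ we have $\int_{|z|\le s}|z|\nu(dz)\le1/4$, and Chebyshev's inequality gives
\begin{equation}\label{cheb}
P(V_s>s/2)\le s\,\nu(|z|>s)+\frac{16}{s}\int_{|z|\le s}|z|^2\nu(dz)\le16\int\min\big(s,|z|^2/s\big)\nu(dz).
\end{equation}
Take $s_k:=2^{-k}(T-t)$ and $t_k:=T-s_k$ for $k\ge0$. Since $\sum_k\min(s_k,|z|^2/s_k)\le4|z|$, the right side of \eqref{cheb} is summable along $(s_k)$. The independent events $\{|J_{t_{k+1}}-J_{t_k}|\le s_{k+2}\}$, $k\ge0$, therefore hold simultaneously with positive probability.

Let $y$ be within distance $(T-t)/2$ of $x+b_0(T-t)$, and set $\bar X_s:=X_s+b_0(T-s)-y$. On $(t_k,t_{k+1}]$, use the drift $-\bar X_{t_k}/s_{k+1}$ if it lies in $\mathbf A$, and $0$ otherwise. On the above event, induction gives $|\bar X_{t_k}|\le s_{k+1}$ and $\bar X_{t_{k+1}}=J_{t_{k+1}}-J_{t_k}$ for all $k$. Hence $X_T=y$ a.s.\ on this event.
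\end{proof}

\begin{example}[Near the Cauchy process]
Let $d=1$, and let $L$ be symmetric and purely discontinuous, with $\nu(dz)=z^{-2}\log^\gamma(1/|z|)\mathbf 1_{|z|<1/2}\,dz$. Then $\psi(\xi)\asymp|\xi|\log^\gamma|\xi|$ at infinity, and there are three regimes.
\begin{itemize}
\item If $\gamma<-1$, the controller can create an atom.
\item If $-1\le\gamma\le1/2$, a change of $g$ on a countable set never affects $u_g$ before $T$, but a change on a null set can.
\item If $\gamma>1/2$, a change of $g$ on a null set never affects $u_g$ before $T$.
\end{itemize}
The range $0<\gamma\le1/2$ shows that the condition $|\xi|=o(\re\psi(\xi))$ used in \cite{K} does not give a density at a prescribed time.
\end{example}

\begin{example}[An arithmetic obstruction]
Let $L$ be purely discontinuous, and let $\nu$ give mass $z_n^{-3/2}$ to $z_n:=2^{-2^n}$, $n\ge1$. Its Blumenthal--Getoor index is $3/2$. Since $z_j/z_n$ is an integer for $j\le n$,
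\[
\re\psi(2\pi/z_n)\le2\pi^2z_n^{-2}\sum_{j>n}z_j^{1/2}\le C/z_n .
\]
So $q_*(r)\le Cr$ on each interval $[\pi/z_n,2\pi/z_n)$, and $\mathcal J=\infty$. For the truncated stable process of the same index, $\mathcal J<\infty$.
\end{example}

\subsection{Controlled volatility and controlled jump sizes}

\begin{example}[Volatility]
We have $r^{-2}\psi_a(r\xi)\to|\sigma(a)^\top\xi|^2/2$ as $r\to\infty$, and $\rho(\xi)\le C|\xi|^2$. If $\sigma\sigma^\top$ is not constant on $\mathbf A$, it follows that $\liminf_{\lambda\to\infty}\omega(\lambda)/\lambda>0$. So $\mathcal I=\infty$, whatever the drift and the jumps. This is the control counterpart of \cite{FK}.
\end{example}

\begin{example}[Jumps added to a Brownian motion]
Let $d=1$, $\mathbf A=\{0,1\}$ and $dX=dW+\alpha\,dL$, where $L$ is a purely discontinuous L\'evy martingale with bounded jumps and L\'evy measure $\nu$. Set $v(r):=\int_{|z|\le r}z^2\nu(dz)$. Then $\rho(\xi)\asymp\xi^2$, and
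\[
\tfrac13v(r)\le r^2\sup_{|\xi|\le1/r}D(\xi)\le\tfrac12v(r)+2r\int_{|z|>r}|z|\,\nu(dz).
\]
The last term is bounded, and integrable with respect to $dr/r$. Hence \eqref{question} holds if and only if $\int_0^1v(r)^2dr/r<\infty$. In particular, it can fail even in the presence of an uncontrolled nondegenerate Brownian part.
\end{example}

\begin{example}[Jump sizes]
Let $d=1$, $\mathbf A=\{1,2\}$ and $dX=\alpha\,dL$, where $L$ is symmetric and purely discontinuous with exponent $\psi$. Then $D(\xi)=|\psi(2\xi)-\psi(\xi)|$. For a truncated stable process of any index, $D\asymp\rho$ at infinity, so $\mathcal I=\infty$.

The transition occurs at a much lower activity. Let $L$ have L\'evy density $\ell(|z|)/|z|$ on $\{|z|<1\}$, where $\ell(z):=\exp(\log^\gamma(1/z))$ and $0<\gamma<1$. Since $\ell$ is decreasing and slowly varying, as $\xi\to\infty$,
\begin{align*}
\psi(\xi)&=2\int_{1/\xi}^1\ell(z)\frac{dz}z+O(\ell(1/\xi))\asymp\ell(1/\xi)\log^{1-\gamma}\xi,\\
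\psi(2\xi)-\psi(\xi)&=2\int_0^\xi\frac{\cos z-\cos2z}{z}\,\ell(z/\xi)\,dz\sim2\log2\cdot\ell(1/\xi).
\end{align*}
For the last equivalence, use dominated convergence on $[0,R]$; the second mean value theorem bounds the rest by $C\ell(1/\xi)/R$. It follows that $\omega(\lambda)\asymp\lambda(\log\lambda)^{1-1/\gamma}$. Thus \eqref{question} holds if and only if $\gamma<2/3$, although every constant control gives a smooth density for every $\gamma\in(0,1)$.
\end{example}

\appendix
\section{Appendix}

We use the following selection theorem \cite[Propositions 7.47 and 7.50]{BS}. Let $J$ be a Borel function on a product of two Polish spaces, and suppose that $J^*(x):=\sup_\alpha J(x,\alpha)$ is finite. Then $J^*$ is universally measurable, and for each $\eta>0$ there is a universally measurable map $x\mapsto\alpha^x$ with $J(x,\alpha^x)\ge J^*(x)-\eta$. The proof below follows \cite[Section 3.2]{DQS}.

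\begin{lemma}\label{select}
For $g\in\mathcal G$ and Borel $\phi\ge0$, the functions $u_g(t,\cdot)$ and $\mathcal M_t\phi$ are Lebesgue measurable. If $\phi$ is bounded and $\eta>0$, there is a Borel map $x\mapsto\alpha^x\in\mathcal A_t$ such that $\E\,\phi(X_T^{\alpha^x,t,x})\ge\mathcal M_t\phi(x)-\eta$ for a.e.\ $x$.
\end{lemma}

\begin{proof}
Up to null sets, $\mathcal F_T^t$ and the predictable $\sigma$-algebra are countably generated. So $L^2(\mathcal F^t_T)$ is separable, and $\mathcal A_t$ is a closed subset of a separable Hilbert space.

Let $\zeta\in L^2(\mathcal F_T^t)$. By \eqref{stab}, the map $(x,\alpha)\mapsto\E[g(X_T^{\alpha,t,x})\zeta]$ is continuous when $g$ is bounded and continuous. By a monotone class argument and truncation, it is Borel for every $g\in\mathcal G$. By separability, $(x,\alpha)\mapsto g(X_T^{\alpha,t,x})$ is then Borel with values in $L^2(\mathcal F_T^t)$. By \eqref{E1} and \eqref{stab}, the map
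\[
(x,\alpha,\zeta)\longmapsto\sup_{\tau\in\mathcal T_t}\mathcal E^{\alpha,t,x}_{t,\tau}\big[h(\tau,X_\tau^{\alpha,t,x})\mathbf 1_{\tau<T}+\zeta\mathbf 1_{\tau=T}\big]
\]
is Lipschitz. The selection theorem thus applies to $u_g(t,\cdot)$, and to $\mathcal M_t\phi$ for bounded $\phi$. For unbounded $\phi$, take increasing limits. Finally, a universally measurable map from $\R^d$ to a Polish space coincides a.e.\ with a Borel map.
\end{proof}

\end{document}
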